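\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pois}{\mathrm{Poi}}
\newcommand{\Multi}{\mathrm{Mult}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Dlow}{D^{\mathrm{low}}_{n,N}}
\newcommand{\Dup}{D^{\mathrm{up}}_{n,N}}

\title{The Sharp Exponent $3/8$ for De-Poissonizing Minimax Lower Bounds under Bounded Label-Invariant Losses}
\author{Claude}
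\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kipnis used a conditional central limit theorem to carry a sharp minimax lower bound for uniformity testing from Poisson to multinomial sampling. We determine how accurate such a transfer can be. Let $R^*$ and $\tilde R^*$ be the minimax risks with $n$ and with $\Pois(n)$ observations on $N$ categories, for a $[0,1]$-valued loss that is invariant under relabeling of the categories. We prove that $R^*\ge \tilde R^*-n^{-3/8+o(1)}$, uniformly in $N$ and in the loss. An example based on the integrality of the counts shows that the exponent $3/8$ is optimal when $N\ge n^{1/4}$. The opposite comparison has a different exponent: $R^*\le\tilde R^*+n^{-1/3+o(1)}$, which is optimal when $N\ge n^{1/3}$. Both inequalities cover all label-invariant testing problems; the matching examples use more than two actions.
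\end{abstract}

\section{Problem setup}
\label{sec:setup}

Let $\Pc_N$ be the set of probability vectors on $N\ge2$ categories, and let $\bO=(O_1,\ldots,O_N)$ be the vector of counts. For $\bq\in\Pc_N$ we compare the models
\[
H(\bq):\ \bO\sim\Multi(n,\bq),\qquad\qquad \tilde H(\bq):\ O_i\sim\Pois(nq_i)\ \text{independently}.
\]
A \emph{label-invariant problem} consists of a finite action set $\mathcal A$ and a measurable loss $\ell:\Pc_N\times\mathcal A\to[0,1]$ such that $\ell(\bq,a)$ does not change when the entries of $\bq$ are permuted. Both may depend on $n$ and $N$. Examples include testing uniformity in any symmetric distance, and estimating the entropy or the sorted distribution to a given accuracy.

The minimax risks over randomized rules $\psi$ are
\[
R^*(\ell):=\inf_\psi\sup_{\bq}\E\big[\ell(\bq,\psi(\bO))\mid H(\bq)\big],\qquad
\tilde R^*(\ell):=\inf_\psi\sup_{\bq}\E\big[\ell(\bq,\psi(\bO))\mid \tilde H(\bq)\big].
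\]
We study the two gaps
\[
\Dlow:=\sup_{\ell}\big(\tilde R^*(\ell)-R^*(\ell)\big),\qquad
\Dup:=\sup_{\ell}\big(R^*(\ell)-\tilde R^*(\ell)\big),
\]
where the suprema run over all label-invariant problems. Thus $\Dlow$ is what must be subtracted from a Poisson lower bound to obtain a multinomial one, and $\Dup$ is what must be added to a Poisson upper bound.

\section{Main results}
\label{sec:main}

For uniformity testing against $\ell_p$ alternatives with $p\le2$, the limiting Poisson risk was found in \cite{Kipnis25}. The matching multinomial lower bound is the subject of \cite{Kipnis26}, which assumes $N=o(n^2)$ and $n=O(N)$ and analyzes one statistic conditionally on the total count. For general losses, the best comparison we know of comes from sample amplification \cite{AGSV,AGHSV,FKMT}. It bounds both gaps by $O(\sqrt{N/n})$, which says nothing when $n=O(N)$.

Our main result removes every relation between $N$ and $n$ and identifies the exponent of the error.

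\begin{thm}
\label{thm:low}
There are absolute constants $c,C,n_0>0$ such that for all $n\ge n_0$ and $N\ge2$,
\begin{equation}
\label{eq:low-ub}
\Dlow\le C\min\Big\{\sqrt{N/n},\ n^{-3/8}e^{C\sqrt{\log n}}\Big\}.
\end{equation}
If also $N\ge n_0$, then
\begin{equation}
\label{eq:low-lb}
\Dlow\ge c\min\Big\{\sqrt{N/n},\ n^{-3/8}(\log n)^{-1/4}\Big\}.
\end{equation}
\end{thm}

Transferring upper bounds is more expensive.

\begin{thm}
\label{thm:up}
Under the same respective conditions, \eqref{eq:low-ub} and \eqref{eq:low-lb} hold for $\Dup$ with $n^{-3/8}$ replaced by $n^{-1/3}$.
\end{thm}

In particular, neither model dominates the other. For testing we obtain the following.

\begin{cor}
\label{cor:test}
Let $\Theta_0,\Theta_1\subset\Pc_N$ be disjoint, nonempty and closed under permutations. Let $R^*$ and $\tilde R^*$ be the least sum of the worst-case Type I and Type II errors of a randomized test, under $H$ and $\tilde H$ respectively. For $n\ge n_0$ and every $N$,
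\[
\tilde R^*-n^{-3/8}e^{C\sqrt{\log n}}\ \le\ R^*\ \le\ \tilde R^*+n^{-1/3}e^{C\sqrt{\log n}}.
\]
\end{cor}

This covers the hypotheses of \cite{Kipnis26} for every norm, radius and $N$. Our Poisson model keeps $\bq$ on the simplex, whereas \cite{Kipnis25,Kipnis26} also admit unnormalized rates, so their priors must be normalized before the corollary is applied. We do not claim that the exponents are optimal within the subclass of testing problems.

The classical route to Poissonization is to bound the information in about $\sqrt n$ additional observations \cite{LeCam74,Mammen,LowZhou,RSH}. Such a bound controls both gaps, so by Theorem~\ref{thm:up} it cannot give an exponent better than $1/3$.

The exponent $3/8$ has the following informal explanation. To bring a Poisson sample to size $n$, multiply the counts by $1+\zeta$, where $\zeta$ is nearly centered and of order $n^{-1/2}$, and round them. The effect of the multiplication is linear in $\zeta$ and averages out. The effect of rounding does not: a count near $x$ gains a relative variance of order $\min\{|\zeta|,1/x\}$. Without labels, all counts between two consecutive squares cost about as much as a single count. The total cost is therefore
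\[
\Big(\sum_{w\ge1}\min\{n^{-1/2},w^{-2}\}^2\Big)^{1/2}\asymp n^{-3/8}.
\]
The example behind \eqref{eq:low-lb} shows that no procedure avoids this rounding cost.

Several ingredients have precedents. The square-root partition of the counts and the resulting dimension $n^{1/3}$ are familiar from competitive distribution estimation \cite{OS,HNSW}. The cancellation of linear terms under symmetrization is central to the study of permutation mixtures \cite{HN}. We treat small counts with the Good--Turing rule \cite{Good}, smooth large counts by uniform noise as in \cite{Carter}, and combine coordinates by a vote, in the spirit of the lower bounds for product models in \cite{AGHSV}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $n$ is large, $c$ and $C$ are positive absolute constants, and $L:=e^{\sqrt{\log n}}$. We write $A\lesssim B$ for $A\le L^CB$, and $A=O_*(B)$ for $|A|\lesssim B$. The proofs of Lemmas~\ref{lem:diff}--\ref{lem:round} are in Section~\ref{sec:technical}.

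\subsection{Reduction to Bayes risks}

The \emph{histogram} of $\bO$ is $F=(F_x)_{x\ge0}$, where $F_x:=\#\{i:O_i=x\}$. Functions of $F$ are the same as symmetric functions of $\bO$. Randomly permuting the counts does not increase the maximal risk of a rule, so from now on all rules are functions of $F$.

Given a loss and a prior $\pi$, let $\rho_k$ be the Bayes risk based on the histogram of $k$ observations. It is nonincreasing in $k$, since observations can be discarded. The total count is observed and its law does not depend on $\bq$. Hence the Poisson Bayes risk is
\[
\tilde\rho=\E\rho_K,\qquad K\sim\Pois(n).
\]

\begin{lem}
\label{lem:bayes}
The gap $\Dlow$ is at most the supremum of $\tilde\rho-\rho_n$ over label-invariant problems and finitely supported priors. Conversely, $\Dlow\ge(\tilde\rho-\rho_n)/2$ for every such problem and every prior. The same holds for $\Dup$ and $\rho_n-\tilde\rho$.
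\end{lem}

\begin{proof}
The rules form a compact convex set in the product topology, and the risk at each $\bq$ is affine and continuous on it. By the minimax theorem, each minimax risk is the supremum of the Bayes risks over finitely supported priors. This gives the first claim.

For the converse, let $R(\bq)$ be the multinomial risk function of the multinomial Bayes rule. The loss $\ell'=(1+\ell-R)/2$ is label-invariant and takes values in $[0,1]$. It satisfies $R^*(\ell')\le1/2$ and $\tilde R^*(\ell')\ge(1+\tilde\rho-\rho_n)/2$. For $\Dup$, exchange the two models.
\end{proof}

\subsection{Poisson counts}

Let $p_\theta(x):=e^{-\theta}\theta^x/\Gamma(x+1)$. For a vector $\theta$, the symbol $\E_\theta$ refers to independent counts $O_i\sim\Pois(\theta_i)$. We always assume $\sum_i\theta_i\le2n$, and we write $S:=\sum_iO_i$.

Put $r:=5\sqrt{\log n}$, and call $O_i$ \emph{typical} if $|\sqrt{O_i}-\sqrt{\theta_i}|\le r$. This fails with probability at most $\min\{1,\theta_i\}n^{-20}$. For $\theta_i\ge1$ use the Chernoff bound $2e^{-r^2}$, and for $\theta_i<1$ use $\Pr[O_i\ge k]\le\theta_i^k/k!$. Thus all counts are typical outside an event of probability $2n^{-19}$, whatever $N$ is. By Cauchy--Schwarz, this event contributes $O(n^{-5})$ to the mean of any variable that is $O_*((1+S)^2)$. We call errors of this size \emph{negligible}.

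With $\mathbf e_i$ the $i$th unit vector, let
\[
\nabla_if(\bO):=f(\bO+\mathbf e_i)-f(\bO),\qquad \nabla_i^-f(\bO):=f(\bO)-f(\bO-\mathbf e_i),\qquad \Delta_i:=\nabla_i-\nabla_i^-.
\]
We drop the index for functions of one variable. Define
\[
T_\theta(x):=\frac{(x-\theta)^2-x}{\theta},
\]
which is a normalization of the weight sequence $w^*$ of \cite{Kipnis26}. We have $T_\theta p_\theta=\Delta(xp_\theta)$. For $X\sim\Pois(\theta)$,
\begin{equation}
\label{eq:ibp}
\theta\,\E f(X+1)=\E[Xf(X)],\qquad \E[T_\theta(X)f(X)]=\E[X\Delta f(X)],\qquad \E T_\theta(X)^2=2.
\end{equation}

We fix three smooth $[0,1]$-valued functions:
\begin{itemize}
\item $\varphi$ is supported in $[-1,1]$ and is not identically zero;
\item $\chi$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$;
\item $\xi$ is supported in $[-2/3,2/3]$, and its integer translates sum to $1$.
\end{itemize}
The functions $\xi_w(x):=\xi(\sqrt x-w)$, $w=0,1,\ldots$, form a partition of unity on $[0,\infty)$. For $w\ge1$ and $j\le2$ they satisfy $|\xi_w^{(j)}|\le Cw^{-j}$.

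\subsection{Generators on histograms}

A \emph{generator} is an operator $\Lc f(F)=\sum_{F'}\lambda(F,F')(f(F')-f(F))$ with rates $\lambda\ge0$ that do not depend on the unknown parameter. All our generators have total rate $O_*(S)$. We write
\[
\mathcal Q_\Lc f(F):=\sum_{F'}\lambda(F,F')(f(F')-f(F))^2 .
\]
A Bayes rule cannot be improved by perturbing its input. We need a weighted form of this fact.

\begin{lem}
\label{lem:opt}
Draw $\bq$ from a finitely supported prior and then draw Poisson counts with rates $\theta(\bq)$. Let $\psi$ be a Bayes rule and put $\ell^*:=\ell(\bq,\psi(\cdot))$. For every generator $\Lc$ and every function $\Lambda$ from histograms to $[0,1]$,
\[
\E\,\Lc(\Lambda\ell^*)\ge-\E|\Lc\Lambda|.
\]
\end{lem}

\begin{proof}
We have $\Lc(\Lambda\ell^*)-\ell^*\Lc\Lambda=\sum_{F'}\lambda(F,F')\Lambda(F')\{\ell(\bq,\psi(F'))-\ell(\bq,\psi(F))\}$. Given $F$, each term has nonnegative mean, because $\psi(F)$ minimizes the posterior loss.
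\end{proof}

The next lemma is where the absence of labels is used. It says that on symmetric functions, a second-difference operator of \emph{either sign} can be imitated by a generator. Let
\[
\Bc_\gamma f:=\sum_i\gamma(O_i)\Delta_if,\qquad \nu:=\log n .
\]

\begin{lem}
\label{lem:diff}
Let $0\le\tau\le n^{-1/2}$ and $\delta(x):=\min\{n^{-1/2},1/x\}+\tau$. Suppose that $\gamma\in C^2[0,\infty)$ vanishes on $[0,L^2]$ and
\begin{equation}
\label{eq:gamma}
|\gamma^{(j)}(x)|\lesssim\delta(x)\,x^{1-j/2},\qquad j=0,1,2.
\end{equation}
Then there is a generator $\Lc_\gamma$ with the following properties.
\begin{enumerate}
\item[(i)] If $G=\sum_ig(O_i)$ with $g\in C^2$, then
$|\Lc_\gamma G|\lesssim n^{-1/2}S\|g''\|_\infty$ and $\mathcal Q_{\Lc_\gamma}G\lesssim n^{-1/2}S\|g'\|_\infty^2$.
\item[(ii)] For every $\theta$ there is a random variable $W$ with $(\E_\theta|W|^\nu)^{1/\nu}\lesssim n^{-3/8}+\tau n^{1/6}$ such that, for all symmetric $f$ with $|f|\le1$,
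\[
\E_\theta\Bc_\gamma f=\E_\theta\Lc_\gamma f+\E_\theta[Wf]+O(n^{-5}).
\]
\end{enumerate}
\end{lem}

Small counts need a separate device. For $x\ge1$, let $\Gc_x$ be the generator that raises one count from $x-1$ to $x$ at rate $F_x\one\{F_{x-1}>0\}$.

\begin{lem}
\label{lem:GT}
For $1\le x\le2L^2$, every $\theta$, and all symmetric $f$ with $|f|\le1$,
\[
\E_\theta\sum_i\one\{O_i=x\}\nabla_i^-f=\E_\theta\Gc_xf+O_*(1),\qquad \E_\theta\big[F_x\one\{F_{x-1}=0\}\big]\lesssim1 .
\]
\end{lem}

\subsection{Soft conditioning and rescaling}

We replace conditioning on $S=n$ by a smooth weight. Put
\[
\sigma:=n^{11/24},\qquad t:=n+\sigma,\qquad \Lambda:=\varphi\Big(\frac{S-t}{\sigma}\Big).
\]
Fix $\zeta$ with $|\zeta|\le2n^{-1/2}\log n$. We pass from the rates $(1-\zeta)t\bq$ to the rates $t\bq$ in two stages.

The first stage moves the small rates continuously. Let $u(x):=x\chi(x/\sqrt n)$ and $\bar u(x):=x-u(x)$. For $s\in[0,1]$ define
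\[
h_s(x):=(1-\zeta)x+s\zeta u(x),\qquad g_s:=h_s^{-1},\qquad G_s:=\sum_ig_s(O_i),\qquad\Lambda_s:=\varphi\Big(\frac{G_s-t}{\sigma}\Big).
\]
Note that $|g_s'-1|\le C|\zeta|$ and $|g_s''|\le C|\zeta|/\sqrt n$. Given a loss and a finitely supported prior, set
\[
V_\zeta(s):=\min_\psi\sum_{\bq}\pi(\bq)\,\E_{h_s(t\bq)}\big[\Lambda_s\,\ell(\bq,\psi)\big],
\]
where $h_s$ acts on each coordinate. Since $\Lambda_s$ is a nonnegative function of the histogram, the unweighted Bayes rule attains this minimum.

\begin{lem}
\label{lem:flow}
We have $V_\zeta(0)\le V_\zeta(1)+O_*(n^{-5/12})$. If instead $V_\zeta$ is defined with $u(x)=x$, $t=n$ and $\Lambda_s\equiv1$, then $V_\zeta(0)\le V_\zeta(1)+O_*(n^{-1/3})$.
\end{lem}

The second stage rescales the large counts in one step. Let $[\,\cdot\,]$ denote the nearest integer, let $\upsilon_i$ be independent and uniform on $(-1/2,1/2)$, and put
\[
O_i':=[g_1(O_i+\upsilon_i)].
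\]
Let $v(y):=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part. This function is even, periodic and $1$-Lipschitz, and $[y+\upsilon_i]$ has mean $y$ and variance $v(y)$. Define
\begin{equation}
\label{eq:c}
c_\zeta(x):=\zeta\Big(\bar u'(x)-\frac{\bar u(x)}{2x}\Big)+\frac{v(\zeta\bar u(x))}{2x},
\end{equation}
which vanishes for $x\le\sqrt n$. Sums involving $c_\zeta(\theta_i)$ are taken over $\theta_i>\sqrt n$.

\begin{lem}
\label{lem:round}
For $\theta=t\bq$ and every $f$ with $|f|\le1$,
\[
\E_{h_1(\theta)}\big[\Lambda_1(\bO)f(\bO')\big]
=\E_\theta\Big[\Lambda f\cdot\Big(1+\sum_ic_\zeta(\theta_i)T_{\theta_i}(O_i)\Big)\Big]+O_*(n^{-5/12}).
\]
\end{lem}

\section{Proofs of main results}
\label{sec:proofs}

For the upper bounds, Lemma~\ref{lem:bayes} allows us to fix a loss and a finitely supported prior.

\subsection{Upper bound in Theorem~\ref{thm:low}}

The bound $C\sqrt{N/n}$ is known (see \cite[Lemma~3.4]{FKMT}); we recall the argument. Duplicate a random one of $k$ observations. The resulting counts have density $\sum_{i:q_i>0}O_i(O_i-1)/(k(k+1)q_i)$ with respect to $\Multi(k+1,\bq)$. This density has variance at most $2N/k^2$. Hence $\rho_k-\rho_{k+1}\le\sqrt N/k$, and
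\begin{equation}
\label{eq:labelled}
|\tilde\rho-\rho_n|\le\E|\rho_K-\rho_n|\le C\sqrt{N/n}.
\end{equation}
It remains to show that $\tilde\rho-\rho_n\lesssim n^{-3/8}$.

\subsubsection*{Matching the sample sizes}
Condition $K$ on $|K-n|\le\sqrt n\log n$. This changes $\E\rho_K$ and $\E K$ negligibly. Let
\[
\zeta:=1-\frac{K}{n+2\sigma},\qquad\text{so that}\qquad |\zeta|\le2n^{-1/2}\log n,\quad|\E\zeta|\le C\sigma/n .
\]
Put $Z_\zeta:=\E_{(1-\zeta)t\bq}\Lambda_0$ and $Z:=\E_{t\bq}\Lambda$, neither of which depends on $\bq$. In these two expectations, $\varphi$ is evaluated at centered Poisson variables scaled to have variances $t/((1-\zeta)\sigma^2)$ and $t/\sigma^2$. The Berry--Esseen theorem gives
\begin{equation}
\label{eq:Z}
Z\asymp n^{-1/24},\qquad Z_\zeta=Z+O_*(n^{-1/2}).
\end{equation}

Let $\ell^*$ be the loss of a Bayes rule for the rates $\theta=t\bq$. Expectations involving $\ell^*$ refer to this Bayesian model. The weight $\Lambda_0$ vanishes unless $S\le(1-\zeta)(t+\sigma)=K$, and $\Lambda$ vanishes unless $S\ge n$. Since $\rho_k$ is nonincreasing,
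\[
Z_\zeta\,\rho_K\le V_\zeta(0),\qquad \E[\Lambda\ell^*]\le Z\rho_n .
\]
Applying this Bayes rule to $\bO'$ gives a randomized function of the histogram of $\bO$, which is a candidate in the definition of $V_\zeta(1)$. We combine Lemmas~\ref{lem:flow} and~\ref{lem:round} with \eqref{eq:Z} and average over $K$. The rule does not depend on $K$, so
\begin{equation}
\label{eq:reduced}
Z(\tilde\rho-\rho_n)\le\E\Big[\Lambda\ell^*\sum_i\bar c(\theta_i)T_{\theta_i}(O_i)\Big]+O_*(n^{-5/12}),\qquad \bar c:=\E c_\zeta .
\end{equation}
The averaging shrinks the first term of \eqref{eq:c}. The function $\bar c$ is Lipschitz, vanishes on $[0,\sqrt n]$, and satisfies
\[
|\bar c(x)|\le C(\sigma/n+1/x),\qquad |\bar c\,'(x)|\lesssim n^{-1/2}/x\quad\text{a.e.}
\]

\subsubsection*{Smoothing the coefficient}
Let $\gamma(x):=x\sum_w\bar c(w^2)\xi_w(x)$. It satisfies the hypotheses of Lemma~\ref{lem:diff} with $\tau=\sigma/n=n^{-13/24}$. For $|f|\le1$, \eqref{eq:ibp} gives
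\[
\E_\theta\Big[f\sum_i\bar c(\theta_i)T_{\theta_i}(O_i)\Big]-\E_\theta\Bc_\gamma f=\sum_i\E_\theta[e_i(O_i)\Delta_if],
\]
where $e_i(x):=x\sum_w\{\bar c(\theta_i)-\bar c(w^2)\}\xi_w(x)$.

The terms of $e_i$ with $|w-\sqrt{\theta_i}|>r+1$ vanish at typical counts, so we delete them at negligible cost. Then $e_i=0$ unless $\theta_i\ge\sqrt n/2$, which holds for at most $4\sqrt n$ indices. In the remaining terms, $|\bar c(\theta_i)-\bar c(w^2)|\lesssim(n\theta_i)^{-1/2}\lesssim n^{-3/4}$. Hence for $j\le2$ we have $|e_i^{(j)}|\lesssim n^{-3/4}\theta_i^{1-j/2}$, while $|p_{\theta_i}^{(j)}|\lesssim\theta_i^{-j/2}p_{\theta_i}$ near the support of $e_i$.

Summation by parts turns the right-hand side above into
\[
\E_\theta\Big[f\sum_i\frac{\Delta(e_ip_{\theta_i})(O_i)}{p_{\theta_i}(O_i)}\Big].
\]
The summands are independent, centered and $O_*(n^{-3/4})$. So this expectation is $O_*(n^{-1/2})$, and the main term of \eqref{eq:reduced} may be replaced by $\E\Bc_\gamma(\Lambda\ell^*)$.

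\subsubsection*{Using optimality}
Apply Lemma~\ref{lem:diff} to $-\gamma$, and then Lemma~\ref{lem:opt}:
\[
\E\Bc_\gamma(\Lambda\ell^*)\le\E|\Lc_{-\gamma}\Lambda|+\E[\Lambda|W|]+O(n^{-5}).
\]
By Taylor's formula and Lemma~\ref{lem:diff}(i) with $g(x)=x$, the first term is $O_*(\sqrt n/\sigma^2)=O_*(n^{-5/12})$. For the second, note that $\tau n^{1/6}=n^{-3/8}$. H\"older's inequality with $\nu=\log n$ gives
\[
\E[\Lambda|W|]\lesssim n^{-3/8}Z^{1-1/\nu}\lesssim n^{-5/12}.
\]
Dividing \eqref{eq:reduced} by $Z\asymp n^{-1/24}$ yields $\tilde\rho-\rho_n\lesssim n^{-3/8}$. \qed

\subsection{Upper bound in Theorem~\ref{thm:up}, and Corollary~\ref{cor:test}}

Use the second part of Lemma~\ref{lem:flow} with $\zeta=n^{-1/2}\log n$. Then $V_\zeta(1)=\tilde\rho$. A Poisson variable with mean $(1-\zeta)n$ exceeds $n$ with negligible probability, so $V_\zeta(0)\ge\rho_n-O(n^{-5})$. Hence $\rho_n-\tilde\rho\lesssim n^{-1/3}$. Together with \eqref{eq:labelled}, this is the upper bound in Theorem~\ref{thm:up}.

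By the minimax theorem, each testing risk in Corollary~\ref{cor:test} is twice the supremum of the Bayes risks for the zero-one loss, over finitely supported priors that give mass $1/2$ to each hypothesis. The corollary follows from our bounds on $\tilde\rho-\rho_n$ and $\rho_n-\tilde\rho$. \qed

\subsection{Lower bounds in Theorems~\ref{thm:low} and~\ref{thm:up}}

One construction serves both theorems. Take $A:=\lceil n^{1/2}\rceil$ for Theorem~\ref{thm:low} and $A:=\lceil n^{2/3}\rceil$ for Theorem~\ref{thm:up}. Let $d$ be the largest odd integer not exceeding $\min\{N-1,c_0\sqrt{A/\log n}\}$, where $c_0$ is a small constant. By the choice of $n_0$, we may assume that $d$ exceeds any given constant. By Lemma~\ref{lem:bayes}, it suffices to produce a gap of $c\sqrt{d/n}$ between the Bayes risks, with the appropriate sign.

\subsubsection*{The prior}
Choose integers $2A\ge\alpha_1>\cdots>\alpha_d\ge A$ with gaps at least $\lfloor A/d\rfloor$, and let $\alpha_0:=n-\sum_{i\ge1}\alpha_i=n-o(n)$. Let $(q_0,\ldots,q_d)$ have the Dirichlet law with parameter $\alpha$, and give the other categories probability zero.

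Consider a sample size $k$ with $|k-n|\le\sqrt n\log n$; other values of $K$ have negligible probability. By Bernstein's inequality for gamma and binomial variables, with probability $1-O(n^{-2})$,
\begin{equation}
\label{eq:conc}
|nq_i-\alpha_i|+|O_i-\alpha_i|\le C\sqrt{A\log n},\qquad 1\le i\le d .
\end{equation}
For small $c_0$, both $(q_0,\ldots,q_d)$ and $(O_0,\ldots,O_d)$ are decreasing on this event. We may therefore compute with a labeled loss and labeled counts. Evaluating the loss at the sorted $\bq$, and the rules at the sorted $\bO$, gives a label-invariant problem whose Bayes risks differ by $O(n^{-2})$.

\subsubsection*{The loss}
Let $P:=\lceil\sqrt A\rceil$, $\omega:=2\pi/P$, $\Omega:=\tan\omega$ and $b:=1/\cos\omega-1$. For $z\ge0$ and $a\in\mathbb Z/P\mathbb Z$, put
\[
m(z,a):=\tfrac12\big(\cos(\Omega z-\omega a)-e^{-bz}\big)\in[-1,1].
\]
Let $\Maj:[-1,1]^d\to[-1,1]$ be the multilinear extension of the majority function on $\{\pm1\}^d$. It is odd and nondecreasing in each coordinate. By Parseval's identity and Cauchy--Schwarz, for $\|\mu\|_2\le1$,
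\begin{equation}
\label{eq:maj}
\Maj(\mu)=\kappa_d\sum_i\mu_i+O(\|\mu\|_2^3),\qquad \kappa_d=2^{1-d}\binom{d-1}{(d-1)/2}\asymp d^{-1/2}.
\end{equation}

Write $\Gamma_y$ for a gamma variable with shape $y$ and scale $1$. An action is a vector $\mathbf a\in(\mathbb Z/P\mathbb Z)^d$, and its \emph{gain} at $\bq$ is
\[
\E\,\Maj\big(m(\Gamma_{2n}q_1,a_1),\ldots,m(\Gamma_{2n}q_d,a_d)\big),
\]
where the expectation is over a single variable $\Gamma_{2n}$. The loss is $(1-\text{gain})/2$.

\subsubsection*{The posterior gain}
After $k$ observations, the posterior is Dirichlet with the integer parameters $y_i:=\alpha_i+O_i$, whose sum is $n+k$. Put $\eta:=(k-n)/(k+n)$ and $\beta:=1-\eta=2n/(n+k)$.

The family $\Gamma_y/y$ has Fisher information $(\log\Gamma)''(y)-1/y\le y^{-2}$. So $\Gamma_{2n}$ and $\beta\Gamma_{n+k}$ are within $O(|\eta|)$ in total variation. Under the posterior, the variables $\beta\Gamma_{n+k}q_i$ are independent and distributed as $\beta\Gamma_{y_i}$. By multilinearity, the posterior gain of $\mathbf a$ is $\Maj(\mu_1(a_1),\ldots,\mu_d(a_d))+O(|\eta|)$, where
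\[
2\mu_i(a)=(1+\beta^2\Omega^2)^{-y_i/2}\cos\big(y_i\arctan(\beta\Omega)-\omega a\big)-(1+\beta b)^{-y_i}.
\]
By monotonicity, the best posterior gain is $\Maj(\mu^*)+O(|\eta|)$, with $\mu_i^*:=\max_a\mu_i(a)$.

When $k=n$, we have $2\mu_i(a)=(\cos\omega)^{y_i}\{\cos(\omega(y_i-a))-1\}$. Thus $\mu^*=0$, and \emph{the multinomial Bayes gain is zero}.

For other $k$, differentiation in $\beta$ gives
\begin{align*}
(1+\beta^2\Omega^2)^{-y_i/2}&=(\cos\omega)^{y_i}\exp\{(1+o(1))\,\eta y_i\omega^2\},\\
(1+\beta b)^{-y_i}&=(\cos\omega)^{y_i}\exp\{(1+o(1))\,\eta y_i\omega^2/2\},\\
y_i\arctan(\beta\Omega)/\omega&=y_i-\eta y_i(1+O(\omega^2)).
\end{align*}
Let $\|\cdot\|$ be the distance to $\mathbb Z$. Since $2\pi=P\omega$, we have $\max_a\cos(\omega(z-a))=\cos(\omega\|z\|)$. Put $x_i:=2\alpha_i\omega^2\asymp1$. Then, uniformly on the event \eqref{eq:conc},
\begin{equation}
\label{eq:mu}
\mu_i^*=\tfrac14e^{-x_i/2}\big\{x_i\eta-\omega^2\|\eta y_i\|^2\big\}+o(|\eta|+\omega^2).
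\end{equation}
Also $\|\mu^*\|_2\le C\sqrt d\,(|\eta|+\omega^2)$, so the cubic term in \eqref{eq:maj} is $o(\sqrt{d/n})$.

\subsubsection*{Conclusion for Theorem~\ref{thm:low}}
Here $\omega^2\asymp n^{-1/2}$. With $k=K$, we have $\E\eta=O(1/n)$ and $\E|\eta|=O(n^{-1/2})$, and $2\sqrt n\,\eta$ converges in law to a standard normal variable. By \eqref{eq:conc},
\[
\eta y_i=(\alpha_i/\sqrt n)\cdot2\sqrt n\,\eta+o(1),\qquad 1\le\alpha_i/\sqrt n\le3 .
\]
Hence $\E\|\eta y_i\|^2\ge c$ uniformly in $i$, and \eqref{eq:mu} gives $\E\mu_i^*\le-cn^{-1/2}$. By \eqref{eq:maj}, the Poisson Bayes gain is at most $-c\sqrt{d/n}+Cn^{-1/2}$. Since $d$ is large, $\tilde\rho-\rho_n\ge c\sqrt{d/n}$.

\subsubsection*{Conclusion for Theorem~\ref{thm:up}}
Here $\omega^2=o(n^{-1/2})$. Add one action whose gain is identically zero; the multinomial Bayes gain remains zero. In the Poisson model, take this action unless $\sqrt n\le K-n\le2\sqrt n$. That event has probability at least $c$. On it, \eqref{eq:maj} and \eqref{eq:mu} give an expected gain of at least $c\sqrt{d/n}-Cn^{-1/2}$. Hence $\rho_n-\tilde\rho\ge c\sqrt{d/n}$. \qed

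\section{Proof of technical lemmas}
\label{sec:technical}

\subsection{Proof of Lemma~\ref{lem:diff}}

We use the following inequality \cite[Theorem~2.1]{Rio}: if $X_1,X_2,\ldots$ are martingale differences and $\nu\ge2$, then
\begin{equation}
\label{eq:rio}
\Big\|\sum_jX_j\Big\|_\nu^2\le(\nu-1)\sum_j\|X_j\|_\nu^2 .
\end{equation}

The \emph{window} $I_w$ is the set of $4w$ integers in $((w-1)^2,(w+1)^2]$. Windows whose indices have the same parity are disjoint. Put $\gamma_w:=\gamma\xi_w$ and $\delta_w:=\delta(w^2)$. Only $w\ge L-1$ matters. The function $\gamma_w$ vanishes outside the window and near its ends, and $|\gamma_w^{(j)}|\lesssim\delta_ww^{2-j}$ for $j\le2$.

\subsubsection*{The generator}
Let $D:=\lceil\log^2n\rceil$, and let $\Pi(y,x)$ be the kernel of the orthogonal projection of $\ell^2(I_w)$ onto the polynomials of degree at most $D$.

Let $Q$ be such a polynomial, with maximum modulus $\|Q\|_\infty$ on the convex hull of $I_w$. Markov's inequality for polynomials gives $\|Q'\|_\infty\le D^2\|Q\|_\infty/w$. So $|Q|\ge\|Q\|_\infty/2$ at no fewer than $w/(4D^2)$ points of $I_w$, and $\|Q\|_\infty^2\le16D^2w^{-1}\sum_{I_w}Q^2$. For $Q=\Pi(y,\cdot)$ we have $\sum_{I_w}Q^2=Q(y)$. It follows that $|\partial_x^j\Pi(y,x)|\lesssim w^{-1-j}$ for $j\le2$.

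With a constant $C_1$ to be chosen, set $\kappa:=L^{C_1}\delta_w$ and
\[
H(y,x):=\kappa\Pi(y,x)+\Delta\big(\gamma_w\Pi(y,\cdot)\big)(x),\qquad x,y\in I_w .
\]
The projection preserves affine functions, so
\begin{equation}
\label{eq:H}
|H|\lesssim\delta_w/w,\qquad\sum_xH(y,x)=\kappa,\qquad\sum_xxH(y,x)=\kappa y .
\end{equation}

Let $J_w:=\{i:O_i\in I_w\}$ and $M:=|J_w|$. The generator $\Lc_w$ moves the count $O_i$, for $i\in J_w$, to $x\in I_w$ at rate
\begin{equation}
\label{eq:rates}
\lambda_i(x):=\frac1{M-1}\sum_{j\in J_w\setminus\{i\}}H(O_j,x),
\end{equation}
provided that all these numbers are nonnegative and that $M\ge L^{C_2}$, with $C_2$ to be chosen. Otherwise it does nothing. This rule is symmetric in the categories and does not involve $\theta$. Let $\Lc_\gamma:=\sum_w\Lc_w$.

By \eqref{eq:H}, the total rate of $\Lc_w$ is at most $\kappa M$, and $\Lc_wS=0$. Each move has length at most $4w$, and on $I_w$ the function $g$ is within $Cw^2\|g''\|_\infty$ of an affine function. Since $\sum_w|J_w|w^2\le CS$ and $\kappa\lesssim n^{-1/2}$, part (i) follows.

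\subsubsection*{One window}
Call $w$ \emph{good} if $J_w$ is nonempty and $|\sqrt{\theta_i}-w|\le r+1$ for all $i\in J_w$. When all counts are typical, every nonempty window is good. So the other windows contribute negligibly. In a good window, $\theta_i\ge w^2/2$ for $i\in J_w$. Hence $w\le2\sqrt n$, $M\le n$, and there are at most $Cn^{1/3}$ good windows.

Condition on $J_w$ and on the counts outside $J_w$, and suppose that $w$ is good. The counts $O_i$, $i\in J_w$, are then independent, with mass functions $a_i\propto p_{\theta_i}$ on $I_w$. Put $b_i:=\Delta(\gamma_wa_i)$.

On the complex disc $|z-w^2|\le10w$, the logarithmic derivative of $\theta_i^z/\Gamma(z+1)$ is $O(r/w)$. Hence $1/w\lesssim|a_i|\lesssim1/w$ on this disc. Cauchy's estimates now have two consequences. First, $|b_i|\lesssim\delta_wa_i$ on $I_w$, and we choose $C_1$ so that $|b_i|\le\kappa a_i/2$. Second, on $I_w$ the function $a_i$ is within $O_*(2^{-D})$ of its Taylor polynomial of degree $D$. Therefore
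\begin{equation}
\label{eq:reproduce}
\bar H_j(x):=\sum_yH(y,x)a_j(y)=\kappa a_j(x)+b_j(x)+O(n^{-30}).
\end{equation}

We claim that there is a function $W_w$ of $J_w$ and $(O_i)_{i\in J_w}$ such that, conditionally,
\begin{equation}
\label{eq:local}
\E\Bc_{\gamma_w}f=\E\Lc_wf+\E[W_wf]+O(n^{-10}),\qquad\E W_w=0,\qquad\|W_w\|_\nu\lesssim\delta_w .
\end{equation}
If $M<L^{C_2}$, summation by parts shows that $W_w:=\sum_{i\in J_w}b_i(O_i)/a_i(O_i)$ works.

Now let $M\ge L^{C_2}$. By \eqref{eq:reproduce}, we have $\delta_w/w\lesssim\E\lambda_i(x)$. By \eqref{eq:H} and Hoeffding's inequality, $\Pr[\lambda_i(x)<0]\le n^{-30}$ once $C_2$ is large. At a cost of $O(n^{-10})$, we may thus use the rates \eqref{eq:rates} regardless of their signs.

For $i\ne j$ in $J_w$ and a function $k$ on $I_w^2$, put
\[
\langle k\rangle_{ij}:=\sum_{x,y}k(x,y)\,\E[f\mid O_i=x,\ O_j=y].
\]
Because $f$ is symmetric, this is unchanged if we transpose $k$, and also if we exchange $i$ and $j$. Consequently,
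\begin{align*}
\E\Bc_{\gamma_w}f&=\frac1{M-1}\sum_{i\ne j}\langle b_j\otimes a_i\rangle_{ij},\\
\E\Lc_wf&=\frac1{M-1}\sum_{i\ne j}\big\langle (H(y,x)-\kappa a_i(x))\,a_j(y)\big\rangle_{ij}+O(n^{-10}).
\end{align*}
Write $H=(H-\bar H_j)+\bar H_j$ and use \eqref{eq:reproduce}. Pairing $(i,j)$ with $(j,i)$ lets us replace $(a_j-a_i)\otimes a_j$ by $\frac12(a_j-a_i)\otimes(a_j-a_i)$. We obtain
\[
\E\Lc_wf-\E\Bc_{\gamma_w}f=\frac1{M-1}\sum_{i\ne j}\langle k_{ij}\rangle_{ij}+O(n^{-10}),
\]
where
\[
k_{ij}(x,y):=\big(H(y,x)-\bar H_j(x)\big)a_j(y)+\Big(\frac\kappa2(a_j-a_i)+b_j\Big)(x)\,(a_j-a_i)(y).
\]

All row and column sums of $k_{ij}$ vanish. So $Y_{ij}:=k_{ij}(O_i,O_j)/(a_i(O_i)a_j(O_j))$ has mean zero given either of its arguments, and $|Y_{ij}|\lesssim\delta_w$. Take
\[
W_w:=-\frac1{M-1}\sum_{i\ne j}Y_{ij}.
\]
The sums $X_j:=\sum_{i<j}(Y_{ij}+Y_{ji})$ are martingale differences. Given $O_j$, each is a sum of independent centered variables, so \eqref{eq:rio} gives $\|X_j\|_\nu\lesssim\sqrt M\delta_w$. A second use of \eqref{eq:rio} gives $\|W_w\|_\nu\lesssim\delta_w$. This proves \eqref{eq:local}.

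\subsubsection*{Combining the windows}
Let $W$ be the sum of $W_w$ over the good windows. The identity in (ii) follows from \eqref{eq:local}. Given the sets $J_w$ for all $w$ of one parity, the corresponding $W_w$ are independent and centered. There are at most $Cn^{1/3}$ of them, and $\delta_w$ is nonincreasing. Applying \eqref{eq:rio} to each parity gives
\[
\|W\|_\nu^2\lesssim\sum_{1\le w\le Cn^{1/3}}\delta_w^2\le C\big(n^{-3/4}+\tau^2n^{1/3}\big),
\]
which completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:GT}}

Let $B$ be a sum of independent Bernoulli variables, with variance $s^2$. Its law is unimodal. Its largest atom is at most $C(1+s^2)^{-1/2}$, by Fourier inversion and $|\E e^{izB}|\le e^{-s^2(1-\cos z)}$. So the first difference of its mass function has $\ell^1$ norm at most $C(1+s^2)^{-1/2}$. Splitting $B$ into two sums of nearly equal variance, we get
\begin{equation}
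\label{eq:bern}
|\E\Delta k(B)|\le C\|k\|_\infty/(1+s^2)\qquad\text{for all bounded }k .
\end{equation}

Condition on $J:=\{i:O_i\in\{x-1,x\}\}$ and on the counts outside $J$, and let $M:=|J|$. At negligible cost, assume that $\sqrt{\theta_i}\le\sqrt x+r$ for all $i\in J$. Then $F_x$ is a sum of independent Bernoulli variables $B_i$ with means $\beta_i:=\theta_i/(\theta_i+x)\le1-L^{-C}$. Its variance $s^2$ satisfies $\sum_i\beta_i\lesssim s^2$.

By symmetry, $f=k(F_x)$ for a function $k$ on $\{0,\ldots,M\}$. Set $k(M+1):=k(M)$. By \eqref{eq:bern},
\[
\E\Big[\Gc_xf-\sum_i\one\{O_i=x\}\nabla_i^-f\Big]=\E[F_x\Delta k(F_x)]=\sum_{i\in J}\beta_i\,\E\Delta k(F_x-B_i+1)=O_*(1).
\]
Finally, $\E[F_x\one\{F_{x-1}=0\}]=M\prod_i\beta_i\le M(1-L^{-C})^M\lesssim1$. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}

The function $V_\zeta$ is a minimum of uniformly Lipschitz, differentiable functions. So it is Lipschitz, and at almost every $s$ its derivative can be computed with the Bayes rule held fixed. Fix such an $s$, and let $\ell^*$ be the loss of that rule. Put $f:=\Lambda_s\ell^*$, $\theta:=h_s(t\bq)$ and $U:=u\circ g_s$. Since $\partial_s\theta_i=\zeta U(\theta_i)$,
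\begin{equation}
\label{eq:Vprime}
V_\zeta'(s)=\E[\ell^*\partial_s\Lambda_s]+\zeta\,\E\sum_iU(\theta_i)\nabla_if .
\end{equation}
The function $U$ is linear on $[0,\sqrt n/2]$ and vanishes beyond $3\sqrt n$. It satisfies $0\le U(x)\le2x$ and $|U^{(j)}|\le Cn^{(1-j)/2}$ for $j\le3$.

\subsubsection*{Removing the unknown rates}
Define
\[
e_i(x):=U(\theta_i)-U(x)-U'(x)(\theta_i-x)-\theta_i\nabla U'(x).
\]
The first identity in \eqref{eq:ibp} gives
\[
U(\theta_i)\E_\theta\nabla_if=\E_\theta\big[U(O_i)\nabla_if-O_iU'(O_i)\Delta_if+e_i(O_i)\nabla_if\big].
\]
The last term vanishes if $\theta_i=0$. Otherwise it equals $\E_\theta[fX_i]$, where $X_i:=e_i(O_i-1)O_i/\theta_i-e_i(O_i)$. The $X_i$ are independent and centered, and the same identity gives
\[
\E_\theta X_i^2=\E_\theta e_i(O_i)^2/\theta_i+\E_\theta(\nabla e_i(O_i))^2\le C\theta_i/n .
\]
For the inequality, use $|e_i(x)|\le C((x-\theta_i)^2+\theta_i)/\sqrt n$ and $|e_i'(x)|\le C|x-\theta_i|/\sqrt n+C\theta_i/n$; if $\theta_i<1$, use also that $e_i$ vanishes on $[0,2]$. Hence $\sum_i\E_\theta[fX_i]=O(1)$.

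Let $\chi_0(x):=\chi(x/L^2)$ if $\zeta>0$, and $\chi_0\equiv1$ otherwise. Since $\nabla_i=\nabla_i^-+\Delta_i$, the second term of \eqref{eq:Vprime} equals
\[
\zeta\,\E\sum_i\big\{(\chi_0U)(O_i)\nabla_i^-f+((1-\chi_0)U)(O_i)\nabla_if\big\}+\E\Bc_\gamma f+O(|\zeta|),
\]
where $\gamma:=\zeta(\chi_0U-xU')$. This $\gamma$ vanishes outside $[L^2,3\sqrt n]$ and satisfies \eqref{eq:gamma} with $\tau=0$.

If $\zeta\le0$, the first sum already defines a generator, which lowers counts. If $\zeta>0$, its $\nabla_i$ part defines a generator, and Lemma~\ref{lem:GT} lets us replace its $\nabla_i^-$ part by $\zeta\sum_x(\chi_0U)(x)\Gc_x$. Adding $\Lc_\gamma$, we obtain in both cases a generator $\Lc$ such that the second term of \eqref{eq:Vprime} is $\E\Lc f+\E[Wf]+O_*(n^{-1/2})$. The proof of Lemma~\ref{lem:opt} shows that $\E\Lc f\ge\E[\ell^*\Lc\Lambda_s]$. Thus
\begin{equation}
\label{eq:Vlower}
-V_\zeta'(s)\le\E|\partial_s\Lambda_s+\Lc\Lambda_s|+\E[\Lambda_s|W|]+O_*(n^{-1/2}).
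\end{equation}

\subsubsection*{Controlling the weight}
Differentiating $h_s(g_s(x))=x$ gives $\partial_sG_s=-\zeta\sum_iU(O_i)g_s'(O_i)$. The moves of $\Lc-\Lc_\gamma$ cancel this drift up to two errors. One is $O(|\zeta|S\|g_s''\|_\infty)$. The other comes from the factor $\one\{F_{x-1}>0\}$ in $\Gc_x$, and has mean $O_*(|\zeta|)$ by Lemma~\ref{lem:GT}. With Lemma~\ref{lem:diff}(i), we get
\[
\E|\partial_sG_s+\Lc G_s|\lesssim1,\qquad\E\mathcal Q_\Lc G_s\lesssim\sqrt n .
\]
By Taylor's formula, the first term of \eqref{eq:Vlower} is $O_*(1/\sigma+\sqrt n/\sigma^2)=O_*(n^{-5/12})$.

Given $\bq$, the variable $S$ is Poisson with mean of order $n$, and $G_s-S$ has variance at most $C\zeta^2n\lesssim1$. Therefore $\E\Lambda_s\le C\sigma/\sqrt n=Cn^{-1/24}$. By H\"older's inequality, the second term of \eqref{eq:Vlower} is $O_*(n^{-3/8-1/24})=O_*(n^{-5/12})$. Integrating over $s$ proves the first claim.

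For the second claim, $U$ is linear, so $e_i=0$. Now $\gamma$ vanishes on $[0,L^2]$ and satisfies \eqref{eq:gamma} with $\tau=n^{-1/2}$. The same argument gives \eqref{eq:Vlower}. Its first term is zero, and its second term is $\E|W|\lesssim n^{-1/3}$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Write $h:=h_1$ and $g:=g_1$, so that $h(x)=x-\zeta\bar u(x)$. If $\theta_i<\sqrt n/2$, then $h(\theta_i)=\theta_i$, and $O_i'=g(O_i)=O_i$ whenever $O_i$ is typical. At negligible cost, we treat these coordinates as unchanged. Call the other coordinates \emph{heavy}; there are at most $4\sqrt n$ of them.

\subsubsection*{One heavy coordinate}
Drop the index $i$. We have $|\zeta|\lesssim\theta^{-1/2}\lesssim n^{-1/4}$. Consider integers $y$ with $|\sqrt y-\sqrt\theta|\le2r$; the remaining $y$ have mass at most $n^{-20}$ under both $p_\theta$ and the law of $O'$. With $\bar p:=p_{h(\theta)}$,
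\[
\Pr[O'=y]=\int_{h(y-1/2)}^{h(y+1/2)}\bar p([x])\dd x .
\]
The interval has length $h'(y)+O_*(1/n)$, and its endpoints are within $O(|\zeta|)$ of $h(y)\pm1/2$. For $x$ uniform on it, the variable $[x]-h(y)$ is bounded by $2$ and has mean $O(|\zeta|)$. Its second moment is
\[
v(h(y))+O(|\zeta|)=v(\zeta\bar u(y))+O(|\zeta|)=v(\zeta\bar u(\theta))+O_*(|\zeta|\sqrt\theta).
\]
Near $h(y)$, Stirling's formula gives $|\bar p^{(j)}|\lesssim\theta^{-j/2}\bar p$ for $j\le3$, and $(\bar p''/\bar p)(h(y))=T_\theta(y)/\theta+O_*(\theta^{-3/2})$. Expanding $\bar p$ around $h(y)$, we get
\begin{equation}
\label{eq:round1}
\Pr[O'=y]=h'(y)\,\bar p(h(y))\Big\{1+\frac{v(\zeta\bar u(\theta))}{2\theta}T_\theta(y)+O_*(n^{-3/4})\Big\}.
\end{equation}

Next write
\[
\log p_\theta(y)=-I(y,\theta)-\tfrac12\log(2\pi y)-\frac1{12y}+O(y^{-3}),\qquad I(y,\theta):=\int_\theta^y\frac{y-z}{z}\dd z .
\]
Here $2I(y,\theta)-1=T_\theta(y)+O_*(\theta^{-1/2})$. Let
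\[
J:=\frac{\theta h'(\theta)^2}{h(\theta)}=1-2\zeta\Big(\bar u'(\theta)-\frac{\bar u(\theta)}{2\theta}\Big)+O(\zeta^2).
\]
Both $h'(z)$ and $h(z)/z$ have derivative $O(|\zeta|/z)$, so they vary by $O_*(n^{-3/4})$ between $\theta$ and $y$. A change of variable gives $I(h(y),h(\theta))=J\,I(y,\theta)+O_*(n^{-3/4})$. Likewise, $h'(y)\sqrt{y/h(y)}=\sqrt J+O_*(n^{-3/4})$. Therefore
\[
\frac{h'(y)\,\bar p(h(y))}{p_\theta(y)}=1+\frac{1-J}2\,T_\theta(y)+O_*(n^{-3/4}).
\]
Combining this with \eqref{eq:round1} and \eqref{eq:c},
\begin{equation}
\label{eq:round2}
\Pr[O'=y]=p_\theta(y)\big\{1+c_\zeta(\theta)T_\theta(y)+O_*(n^{-3/4})\big\}.
\end{equation}

\subsubsection*{Transporting the weight}
For heavy $i$, let $X_i:=g(O_i)-O_i'$. The pairs $(X_i,O_i')$ are independent, and $|X_i|\le2$. Since $g(O_i+\upsilon_i)=g(O_i)+\upsilon_i+O(|\zeta|)$, we have $\E X_i=O(|\zeta|)$.

Given $O_i'=y$, with $y$ as above, the variable $O_i+\upsilon_i$ has density $1+O_*(\theta_i^{-1/2})$ relative to the uniform law on the interval of integration. Also $X_i=O_i-h(y)+O(|\zeta|)$. So $|\E[X_i\mid O_i'=y]|\lesssim n^{-1/4}$. For $X:=\sum_iX_i$, adding means and variances gives
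\[
\E\big|\E[X\mid\bO']\big|\lesssim1,\qquad\E X^2\lesssim\sqrt n .
\]
Since $G_1=\sum_iO_i'+X$, Taylor's formula for $\varphi$ yields
\begin{equation}
\label{eq:round3}
\E[\Lambda_1(\bO)f(\bO')]=\E[(\Lambda f)(\bO')]+O_*(1/\sigma+\sqrt n/\sigma^2).
\end{equation}
The error is $O_*(n^{-5/12})$.

\subsubsection*{Taking the product}
By \eqref{eq:round2}, the law of a heavy $O_i'$ is within $O(n^{-10})$ in $\ell^1$ of $p_{\theta_i}(1+\varepsilon_i)$, where $\varepsilon_i=c_\zeta(\theta_i)T_{\theta_i}+e_i$. Here $e_i$ is the remainder in \eqref{eq:round2}, extended by zero and then centered under $p_{\theta_i}$, so $|e_i|\lesssim n^{-3/4}$.

Under $\E_\theta$, the $\varepsilon_i$ are independent and centered, and $\sum_i\E_\theta\varepsilon_i^2\lesssim n^{-1/2}$ by \eqref{eq:ibp}. By orthogonality,
\[
\Big\|\prod_i(1+\varepsilon_i)-1-\sum_i\varepsilon_i\Big\|_2\le\sum_i\E_\theta\varepsilon_i^2\lesssim n^{-1/2},\qquad\Big\|\sum_ie_i\Big\|_2\lesssim n^{-1/2}.
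\]
Substituting this expansion of the law of $\bO'$ into \eqref{eq:round3} proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{AGHSV} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

\bibitem{AGSV} B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant. Sample amplification: increasing dataset size even when learning is impossible. In \emph{ICML}, 2020.

\bibitem{Carter} A.~V. Carter. Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.}, 30, 2002.

\bibitem{FKMT} V.~Feldman, S.~Kale, M.~Majid, and K.~Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.

\bibitem{Good} I.~J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40, 1953.

\bibitem{HN} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

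\bibitem{HNSW} Y.~Han, J.~Niles-Weed, Y.~Shen, and Y.~Wu. Besting Good--Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

\bibitem{Kipnis25} A.~Kipnis. The minimax risk in testing uniformity over large alphabets under missing-ball alternatives. arXiv:2305.18111.

\bibitem{Kipnis26} A.~Kipnis. Sharp lower bound on the minimax risk for multinomial uniformity testing via a conditional central limit theorem. arXiv:2607.05223, 2026.

\bibitem{LeCam74} L.~Le~Cam. On the information contained in additional observations. \emph{Ann. Statist.}, 2, 1974.

\bibitem{LowZhou} M.~G. Low and H.~H. Zhou. A complement to Le Cam's theorem. \emph{Ann. Statist.}, 35, 2007.

\bibitem{Mammen} E.~Mammen. The statistical information contained in additional observations. \emph{Ann. Statist.}, 14, 1986.

\bibitem{OS} A.~Orlitsky and A.~T. Suresh. Competitive distribution estimation: why is Good--Turing good. In \emph{NeurIPS}, 2015.

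\bibitem{RSH} K.~Ray and J.~Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.}, 1, 2018.

\bibitem{Rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22, 2009.

\end{thebibliography}

\end{document}
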